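# LIMITS ON THE POLYNOMIAL ORDER OF MAXIMUM LOCAL PARTIAL LIKELIHOOD INTENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The maximum local partial likelihood estimator of a counting process intensity and its derivatives is asymptotically normal when the order $p$ of the local polynomial is fixed. We determine how fast $p$ may grow. Suppose that the exposure divided by $n$ has a positive deterministic limit, the kernel is of beta type, and the bandwidth $b$ undersmooths a positive smooth intensity. As $p\to\infty$, the estimator then exists with probability tending to one and is asymptotically normal if and only if $p^2=o(nb)$, at interior and boundary points alike. If the polynomial is constrained to be nonnegative on the whole window, normality at interior points extends to $p\log^2p=o(nb)$. For fixed $p$ and a nearly constant event rate, we find the exact exponential rate of the probability of nonexistence. To do so we solve an extremal problem of Arestov and Raevskaya for every weight.

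*Key words and phrases:* Asymptotic normality, boundary effects, counting process, increasing dimension, local likelihood, multiplicative intensity model, positive quadrature.

## 1. Introduction

The intensity function in the multiplicative model of Aalen (1978) is commonly estimated by local smoothing. Ramlau-Hansen (1983) used kernels. Nielsen and Tanggaard (2001) and Chen et al. (2008) used local polynomial fits. Chen (2011) proposed the maximum local partial likelihood estimator (MLPLE) and proved its asymptotic normality for every fixed order $p$. He advised low orders, and slightly higher ones when data are abundant. We ask how high an order the data can support.

Related questions have been studied for global fits to $n$ observations. Barron and Sheu (1991) obtained convergence rates for log-polynomial densities when $p^2/n\to0$. For polynomial least squares, the limit theory of Belloni et al. (2015) requires $p^2\log p/n\to0$. Hjort, McKeague and Van Keilegom (2009) treated empirical likelihood, whose Lagrange equation resembles the local score equation, under conditions such as $p^3/n\to0$. The usual way to linearize a likelihood is to bound the uniform error by the mean square error. With the Epanechnikov kernel, which vanishes at the ends of the window, that route needs $p^5=o(nb)$.

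We show that the exact condition is $p^2=o(nb)$, for beta-type kernels, stable exposure and negligible bias. Beyond it the score equation can fail to have a root. Under the same assumptions, a nonnegativity constraint raises the admissible order at interior points to within a factor $\log^2p$ of the number of events in the window.

The obstruction comes from numerical integration, since a root of the score equation defines a positive quadrature rule on the event times. The scale $p^2$ is familiar there: see Wilson (1970) for equidistant nodes, and Migliorati and Nobile (2022) for related bounds with random nodes. Our main contribution is that nothing else goes wrong before this scale is reached. Hayakawa, Lyons and Oberhauser (2023) showed that the chance of having no positive rule is governed by a Tukey depth. Here that depth is the value of an extremal problem which Arestov and Raevskaya (1997) solved for a restricted class of weights, including Jacobi weights with exponents in $(-1,0]$. We solve it for all weights.

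Section 2 defines the estimators. Section 3 treats nonexistence, and Section 4 gives the limit theory for growing order. Section 5 concludes. Three lemmas on polynomials are proved in the Appendix.

## 2. The Model and the Estimators

Let $N$ be a counting process on $[0,1]$ with intensity process $Y(s)\alpha(s)$, where the exposure $Y$ is observed and predictable. Fix $t\in[0,1]$. Let $K$ be a bounded kernel that is positive on $(-1,1)$ and zero outside $[-1,1]$.

For small $b$, the window $[t-b,t+b]\cap[0,1]$ has half-length $b_*=b$ if $0<t<1$, and $b_*=b/2$ if $t\in\{0,1\}$. We map it affinely onto $[-1,1]$, by $s\mapsto x$, so that $t$ goes to $x_*=0$ in the first case and to $x_*=1$ in the second. Put $w(x)=K((s-t)/b)$ and $a(x)=\alpha(s)$. Let $\mu$ place mass $1/\{b_*Y(T)\}$ at the image of each event time $T$ in the window. We call these images the events.

Write $\mathcal P_p$ for the real polynomials of degree at most $p$. When $Y>0$ on the window, the local log-likelihood (3.5) of Chen (2011) is, up to an additive constant and a positive factor,
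$$
\ell(P)=\int w\log P\,d\mu-\int_{-1}^1wP\,dx .
$$
It is defined for those $P\in\mathcal P_p$ that are positive at the events. The MLPLE is a maximizer of $\ell$ or, equivalently by concavity, a root in this domain of the score equation
$$
\int \frac{Qw}{P}\,d\mu=\int_{-1}^1Qw\,dx\qquad\text{for all }Q\in\mathcal P_p. \tag{2.1}
$$
Regarding the root as a function of $s$, we write $\hat\alpha^{(\nu)}(t)$ for its $\nu$th derivative at $t$.

The *constrained* MLPLE maximizes $\ell$ subject to $P\ge0$ on $[-1,1]$, and gives the estimator $\tilde\alpha^{(\nu)}(t)$. It always exists, because $\int wP$ is a norm of $P$ on that cone. Both maximizers are unique when there are more than $p$ events.

## 3. Nonexistence of the Estimator

Let $\mathcal P_k^+$ consist of the nonzero members of $\mathcal P_k$ that are nonnegative on $[-1,1]$. For $p\ge1$ define
$$
d_\pm=\min_{g\in\mathcal P^+_{p-1}}\frac{\int(1\mp x)gw}{\int gw},\qquad
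d_0=2\min_{g\in\mathcal P^+_{p-2},\ c\in\mathbb R}\left\{\frac{\int(x-c)^2gw}{\int gw}\right\}^{1/2},
$$
with $d_0=\infty$ if $p=1$. The minima are attained by compactness. Put $\delta=\min(d_-,d_0,d_+)$.

**Theorem 3.1 (Smallest negative set).** *Let $w\ge0$ be any integrable function on $[-1,1]$ with positive integral. If $f\in\mathcal P_p$ is nonzero and $\int fw\le0$, then $\{x\in[-1,1]:f(x)<0\}$ has length at least $\delta$. Equality holds for some $f$ with $\int fw=0$.*

**Proof of Theorem 3.1.** Take minimizers $g$ and $c$ in the definitions above. The polynomials $(1\mp x-d_\pm)g$ and $\{(x-c)^2-d_0^2/4\}g$ have integral zero against $w$, and their negative sets have lengths at most $d_\pm$ and $d_0$. It remains to prove the lower bound.

We may assume that $f$ changes sign in $(-1,1)$. Its sign changes delimit the intervals on which $f\le0$. These are inner intervals $(c_i-r_i,c_i+r_i)$ and possibly end intervals of lengths $l_-$ and $l_+$. Omitting the factors of absent end intervals, we have
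$$
f=g\,(1+x-l_-)(1-x-l_+)\prod_i\{(x-c_i)^2-r_i^2\},\qquad g\ge0\text{ on }[-1,1].
$$
Let $F\in\mathcal P_p^+$ be the same product with all $l_\pm$ and $r_i$ set to zero. Then $f=F\prod_k(1-u_k)$, where the $u_k$ are the functions $l_\pm/(1\mp x)$ and $r_i^2/(x-c_i)^2$.

The intervals are disjoint, so at each $x$ at most one $u_k$ exceeds 1. Hence $\prod(1-u_k)\ge1-\sum u_k$, and therefore $\int Fw\le\sum\int Fu_kw$. Applying the definitions of $d_\pm$ and $d_0$ to $F/(1\mp x)$ and $F/(x-c_i)^2$ gives
$$
1\le \frac{l_-}{d_-}+\frac{l_+}{d_+}+\sum_i\Big(\frac{2r_i}{d_0}\Big)^2 .
$$
This is impossible if $l_-+l_++\sum2r_i<\delta$. ∎

**Theorem 3.2 (Probability of nonexistence).** *Suppose that $0<m_1\le b_*Y\alpha\le m_2$ throughout the window, for constants $m_1$ and $m_2$. Then for every $p\ge1$,*
$$
e^{-m_2\delta}\le\Pr(\text{no MLPLE exists})\le2\{4e(m_1+1)\}^p\,e^{-m_1\delta}.
$$

For fixed $p$ and $m_2\sim m_1\to\infty$, the exponent is therefore that of seeing no event during a time $b_*\delta$. For the Epanechnikov kernel and $p=2$, this time is $0.8b$ at an interior point and $0.28b$ at the boundary.

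**Proof of Theorem 3.2.** For a deterministic set $J$ of times, $1\{N(J)=0\}\exp(\int_JY\alpha)$ is the terminal value of a bounded martingale with mean one. So a fixed subset of $[-1,1]$ of length $l$ is free of events with probability between $e^{-m_2l}$ and $e^{-m_1l}$.

Let $f$ be extremal in Theorem 3.1. If $\{f\le0\}$ contains no event, then (2.1) fails for $Q=f$, or for $Q=1$ if there are no events at all. This gives the lower bound.

Conversely, suppose that $\int fw>0$ for every nonzero $f\in\mathcal P_p$ that is nonnegative at the events. Then $\int Pw\ge c\|P\|$ on this closed cone, so $\ell$ attains its maximum. Nonexistence therefore yields an $f$ whose negative set is free of events and, by Theorem 3.1, has length at least $\delta$.

Cut $[-1,1]$ into $\lceil2m_1\rceil$ equal pieces and discard those containing a zero of $f$. The remaining pieces on which $f<0$ have total length at least $\delta-p/m_1$. There are at most $(2m_1+2)^p2^{p+1}$ possibilities for their union. A union bound completes the proof. ∎

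## 4. Properties of the Estimators of Growing Order

We now consider a sequence of models indexed by $n$, with $\alpha$, $K$, $t$ and $\nu\ge0$ fixed. We use the following conditions.

- C1. (Intensity). Near $t$, $\alpha$ is positive and has $r\ge\max(\nu,1)$ continuous derivatives.
- C2. (Exposure). $Y/n\to y$ in probability, uniformly near $t$, where $y$ is deterministic, and is positive and continuous at $t$.
- C3. (Beta-type kernel). $K(x)=(1-x^2)^\lambda h(x)$ on $[-1,1]$, where $\lambda\ge0$ and $h$ is positive and Lipschitz.
- C4. (Order and bandwidth). $p\to\infty$ and $b\to0$.
- C5. (Undersmoothing). $(b/p)^r\log p=o(\{p/(nb)\}^{1/2})$.

Condition C2 is the stability condition of Chen (2011). Condition C3 covers the uniform, triangular, Epanechnikov, biweight and triweight kernels. Define
$$
\sigma_n^2=\frac{\alpha(t)}{(2\nu+1)\,n\,y(t)}\times
\begin{cases}\pi^{-1}(p/b)^{2\nu+1},&0<t<1,\\[2pt] (\nu!)^{-2}(p^2/b)^{2\nu+1},&t\in\{0,1\}.\end{cases}
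$$

### 4.1. Existence and asymptotic normality

**Theorem 4.1 (The MLPLE).** *Assume C1–C4.*

(i) *For some constant $C$, $\Pr(\text{no MLPLE exists})\ge\exp(-Cnb/p^2)-o(1)$. So this probability does not tend to 0 unless $p^2=o(nb)$, and it tends to 1 if $p^2/(nb)\to\infty$.*

(ii) *If $p^2=o(nb)$ and C5 holds, then the MLPLE exists and is unique with probability tending to one, and*
$$
\{\hat\alpha^{(\nu)}(t)-\alpha^{(\nu)}(t)\}/\sigma_n\xrightarrow{d}\mathcal N(0,1). \tag{4.1}
$$

**Theorem 4.2 (The constrained MLPLE).** *Assume C1–C5. Then (4.1) holds for $\tilde\alpha^{(\nu)}(t)$ if $0<t<1$ and $p\log^2p=o(nb)$, or if $t\in\{0,1\}$ and $p^2=o(nb)$.*

Since $\tilde\alpha(t)\ge0$, the limit (4.1) for $\tilde\alpha(t)$ forces $\sigma_n\to0$. For $\nu=0$, the boundary condition in Theorem 4.2 is therefore necessary, and the interior condition is necessary apart from the factor $\log^2p$.

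The proof does not show that the fitted polynomial is uniformly close to $\alpha$. We first bound a global energy, and then show that this energy does not concentrate near $t$ at any scale. That step is modelled on Caccioppoli's inequality in elliptic regularity theory. The rest of the window can then influence the estimate only through frequencies close to $p$, and we control these with Szegő's factorization of the weight.

### 4.2. Proof of Theorems 4.1 and 4.2

The constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, or on the cells and scales introduced below.

**Step 1. Reductions and the lower bound.** Rescaling $(Y,\alpha)$ and $K$, we may take $\alpha(t)=w(x_*)=1$. By C2 there are constants $\epsilon_n\to0$ such that, with probability tending to one, $|Y/\{ny(t)\}-1|\le\epsilon_n$ on the window. On the predictable set where this inequality fails, replace $Y$ by $ny(t)$, and replace $dN$ by the increments of an independent Poisson process with intensity $ny(t)\alpha$. We may thus assume that the inequality always holds. Put $m=ny(t)b_*$.

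The weight $w$ is comparable with a Jacobi weight. Restrict $g$ in the definition of $d_-$ to squares. For the Jacobi weight, the resulting minimum is the distance from $-1$ to the smallest zero of the Jacobi polynomial of degree $\lfloor(p+1)/2\rfloor$. This distance is $O(p^{-2})$ (Szegő (1975), Theorem 8.1.2). Hence $\delta\lesssim p^{-2}$, and Theorem 3.2 gives Theorem 4.1(i).

For the remaining assertions we treat two cases together.

- *Case I:* $p^2=o(m)$, with any $t$ and either estimator.
- *Case II:* $p\log^2p=o(m)$, with $t$ interior and the constrained estimator.

Put $\tau=(p/m)^{1/2}$. Let $\gamma=\log p$ at an interior point and $\gamma=\sqrt p$ at the boundary. In both cases $\gamma\tau\to0$.

By simultaneous approximation (DeVore and Lorentz (1993), Chapter 8), there is $P_0\in\mathcal P_p$ with $\|a^{(l)}-P_0^{(l)}\|_\infty\lesssim p^{l-r}\|a^{(r)}\|_\infty$ for $0\le l\le r$. Put $\eta=(b/p)^r$. Then
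$$
\|a^{(l)}-P_0^{(l)}\|_\infty\lesssim p^l\eta,\qquad \eta\log p=o(\tau),\qquad \|P_0-1\|_\infty+\|P_0'\|_\infty\to0. \tag{4.2}
$$

**Step 2. Cells and reference polynomials.** Write $x=\cos\theta$, $x_*=\cos\theta_*$ and $\theta_j=j\pi/p$. The points $\theta_j$ partition $[-1,1]$ into cells $I_1,\dots,I_p$. Put
$$
j'=\min(j,p+1-j),\quad s_j=p^{-1}+|\theta_j-\theta_*|,\quad W_j=\int_{I_j}w\,dx,\quad [f]_j=\sup_{I_j}\big(|f|+p^{-1}|\partial_\theta f|\big).
$$
Then $|I_j|\asymp j'/p^2$, $W_j\asymp|I_j|\sup_{I_j}w$, and $[f_1f_2]_j\le[f_1]_j[f_2]_j$.

A *scale* is a number $\rho=2^{-k}\in[1/p,1]$. With $q=\lceil\lambda\rceil+2$, we use the following notation.

| | Interior | Boundary |
|---|---|---|
| Reference weight $w_0$ | $(1-x^2)^{-1/2}$ | $1$ |
| Envelope $\beta_j$ | $1$ | $(p/j')^{1/2}$ |
| Derivative size $a_l$ | $p^l$ | $p^{2l+1/2}$ |
| Pole $\xi=\xi_\rho$ | $i\rho$ | $1+\rho^2$ |
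| Localizer $g_\rho(x)$ | $\rho/(x^2+\rho^2)$ | $\rho/(1+\rho^2-x)$ |
| Damping factor $\omega(x)$ | $(1-x^2)^q$ | $(1+x)^q$ |

In both columns $1\le\beta_j\le\gamma$ and $\beta_j^2|I_j|\lesssim1/p$. Put $g_j=g_j(\rho)=\rho/(\rho+s_j)^2$. Then $g_\rho\asymp[g_\rho]_j\asymp g_j$ on $I_j$. Also $\sum g_j\lesssim p$, $\sum g_j^2\lesssim p/\rho$ and $g_j(1)\asymp1$.

Let $\varphi_k$ be the orthonormal polynomials for $w_0$, so that they are normalized Chebyshev or Legendre polynomials. Define
$$
L(x,z)=\sum_{k\le p}\varphi_k(x)\varphi_k(z),\qquad \Lambda_\rho=\frac{L(\xi,\cdot)}{\varphi_p(\xi)},\qquad Q_l=\partial_x^lL(x_*,\cdot).
$$
Lemma A.3 gives
$$
[\Lambda_\rho]_j\lesssim\beta_j/(\rho+s_j),\qquad [Q_l]_j\lesssim a_l\beta_j/s_j. \tag{4.3}
$$

**Step 3. The noise.** Let $\mathcal E$ be empty in Case I. In Case II let it be the union of the cells with $j'\le p\tau$, which has length $O(\tau^2)$. Let $\mu'$ equal $\mu/P_0$ off $\mathcal E$ and Lebesgue measure on $\mathcal E$. Define
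$$
Z(f)=\int fw\,(d\mu'-dx),\qquad G_j=W_j^{-1}\sup_{J\subset I_j}|Z(1_J)|,
$$
where $J$ runs over intervals. Integration by parts gives $|Z(f1_{I_j})|\lesssim[f]_jW_jG_j$, even for random $f$. We claim that
$$
\max_jG_j=o_P(1),\quad \mu(\mathcal E)+\max_\rho\sum_jg_jW_jG_j^2=O_P(\tau^2),\quad \max_\rho|Z(\Lambda_\rho)|=O_P(\tau). \tag{4.4}
$$

For deterministic real $f$, $Z(f)$ is the sum of a drift $O(\eta\int|f|w)$ and the terminal value of a martingale. The martingale has jumps $O(\|fw\|_\infty/m)$ and predictable variation $\{1+o(1)\}m^{-1}\int_{\mathcal E^c}f^2w^2$.

A martingale with jumps at most $B$ and predictable variation at most $V$ leaves $(-z,z)$ with probability at most $2\exp\{-z^2/(2V+2Bz)\}$ (van de Geer (1995), Lemma 2.1). Put $\tau_j^2=p^2/(mj')$. Conditionally on the history before cell $j$,
$$
\Pr(G_j>C\eta+z)\le2\exp[-cz^2/\{\tau_j^2(1+z)\}].
$$
For fixed $z$, the sum of these bounds over the cells off $\mathcal E$ tends to zero. In Case I it is a geometric sum, and in Case II we have $\tau_j^2\le\tau=o(1/\log p)$. Since $G_j=0$ on $\mathcal E$, the first claim follows.

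The same bound shows that $W_jG_j^2$ has conditional second moment $O(m^{-2})$. So $\sum g_jW_jG_j^2$ is at most $C\tau^2$ plus a sum of martingale differences with variance $O(\tau^4/(p\rho))$. By (4.3), $Z(\Lambda_\rho)$ has drift $O(\eta\log p)$ and variance $O(\tau^2/(p\rho))$. Since $\sum_\rho(p\rho)^{-1}\le2$ and $E\mu(\mathcal E)\lesssim\tau^2$, (4.4) follows.

From now on we work on events where (4.4) holds with fixed constants and there are more than $p$ events. Their probability is arbitrarily close to one for large $n$.

**Step 4. Existence and the global energy.** Write $P=P_0+v$, $u=v/P_0$, $V_j=[v]_j$ and $\Psi(z)=\min(z^2,|z|)$. We have $g_j/g_i\lesssim(1+|i-j|)^2$, so Lemma A.2 gives, at every scale,
$$
\sum_jg_jW_j\Psi(V_j)\lesssim\sum_jg_j\int_{I_j}\Psi(v)w\,d\mu'. \tag{4.5}
$$
For any fixed $\epsilon>0$ and large $n$ we have $G_j\le\epsilon$, and hence
$$
V_jG_j\le\epsilon\Psi(V_j)+G_j^2/\epsilon. \tag{4.6}
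$$

In Case I,
$$
\ell(P_0)-\ell(P)=\int\{u-\log(1+u)\}w\,d\mu-Z(v)\ge c\sum_jW_j\Psi(V_j)-C\tau^2,
$$
by (4.5), (4.6) and $u-\log(1+u)\gtrsim\Psi(u)$. So $\ell$ attains its maximum, and the MLPLE exists.

Now let $P$ be the estimator under study. There is a measure $\kappa\ge0$, carried by the zeros of $P$, such that
$$
\int Qw\,dx-\int \frac{Qw}P\,d\mu=\int Q\,d\kappa\qquad(Q\in\mathcal P_p).
$$
For the MLPLE, $\kappa=0$. For the constrained MLPLE, the left side is nonnegative on $\mathcal P_p^+$ and vanishes at $Q=P$, so $\kappa$ is supplied by the Riesz extension and representation theorems. We rewrite this identity as
$$
\int Q\,dD=Z(Q),\qquad
dD=\begin{cases}\dfrac{u}{1+u}\,w\,d\mu'-d\kappa&\text{off }\mathcal E,\\[6pt] w\,dx-wP^{-1}d\mu-d\kappa&\text{on }\mathcal E.\end{cases} \tag{4.7}
$$

Define the cell energies
$$
c_j=\kappa(I_j)+\begin{cases}\int_{I_j}u^2(1+u)^{-1}w\,d\mu'&\text{off }\mathcal E,\\[3pt] \int_{I_j}(1+P)w\,dx+\int_{I_j}wP^{-1}d\mu&\text{on }\mathcal E,\end{cases}
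$$
and $e_j=c_j+W_j\{\Psi(V_j)+G_j^2\}$. In every cell, $\int_{I_j}\Psi(v)w\,d\mu'\lesssim c_j$.

On the support of $\kappa$ we have $v=-P_0$. Hence, off $\mathcal E$, the measure $v\,dD$ is nonnegative and $\int_{I_j}v\,dD\ge c_j/2$. On $\mathcal E$ we have $\int_{I_j}v\,dD\ge c_j/2-C\{W_j+\mu(I_j)\}$. Taking $Q=v$ in (4.7), and using (4.4)–(4.6) with $\rho=1$, we get
$$
\sum_je_j\lesssim\tau^2,\qquad \sum_j\beta_jW_jV_j\lesssim\tau+\gamma\tau^2\lesssim\tau. \tag{4.8}
$$
The second bound follows from the first, by Cauchy–Schwarz on the cells with $V_j\le1$ and by $\beta_j\le\gamma$ on the others.

Off $\mathcal E$, write $u/(1+u)=u-u^2/(1+u)$ and use $|Z(Qu1_{I_j})|\lesssim[Q]_jW_jV_jG_j$. On $\mathcal E$, both $|D|(I_j)$ and $\int_{I_j}|u|w\,dx$ are $O(c_j)$. Then (4.7) yields
$$
\Big|\int Quw\,dx-Z(Q)\Big|\lesssim\sum_j[Q]_je_j\qquad(Q\in\mathcal P_p). \tag{4.9}
$$

**Step 5. The energy does not concentrate at $x_*$.** Put
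$$
X(\rho)=\sum_jg_je_j,\qquad R(\rho)=\sum_j\frac{\beta_je_j}{\rho+s_j},\qquad A=A(\rho)=\Big|\frac{v(\xi)}{\varphi_p(\xi)}\Big|.
$$
We prove three inequalities between these quantities.

First, there is a real combination $H$ of $\varphi_{p-1}$ and $\varphi_p$, with coefficients $O(A)$, such that $H(\xi)=v(\xi)$. At the boundary this is clear. In the interior, one of $\varphi_{p-1}(\xi)$ and $\varphi_p(\xi)$ is real and the other is imaginary, and their moduli are comparable by Lemma A.3. Thus $Q=g_\rho(v-H)$ belongs to $\mathcal P_p$, and $[H]_j\lesssim A\beta_j$.

Suppose that $\gamma A\le c_0$ for a small constant $c_0$, and insert this $Q$ in (4.7). On $\mathcal E$ we have $g_\rho\lesssim1$ and $\int_{\mathcal E}(1+|v|)\,d|D|\lesssim\tau^2$. Off $\mathcal E$, splitting at $|u|=1/2$ gives $|D|(I_j)\lesssim(W_jc_j)^{1/2}+c_j$. Hence
$$
\sum g_jc_j\lesssim\tau^2+A\sum g_j\beta_j\{(W_jc_j)^{1/2}+c_j\}+\sum g_jW_j(V_j+A\beta_j)G_j .
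$$
We have $\sum g_j\beta_j^2W_j\lesssim1$ and $A\beta_j\le c_0$. By Young's inequality and (4.4)–(4.6), the terms in $c_j$ and $V_j$ can be absorbed on the left. This gives
$$
X(\rho)\lesssim\tau^2+A^2\qquad\text{whenever }\gamma A\le c_0. \tag{4.10}
$$

Second, let $\chi=\omega w_0P_0/w$. By C3 and (4.2), $\chi$ is bounded and Lipschitz, uniformly in $n$. Expanding $\omega v\in\mathcal P_{p+2q}$ in the $\varphi_k$ gives
$$
(\omega v)(x)=\chi(x_*)\int L(x,z)(uw)(z)\,dz+\int B(x,z)(uw)(z)\,dz, \tag{4.11}
$$
where
$$
B(x,z)=L(x,z)\{\chi(z)-\chi(x_*)\}+\chi(z)\sum_{k=p+1}^{p+2q}\varphi_k(x)\varphi_k(z).
$$
By Lemma A.3, $|B(\xi,z)/\varphi_p(\xi)|\lesssim\beta_j$ for $z\in I_j$. Also $|\omega(\xi)|\asymp1$. Take $x=\xi$ in (4.11) and apply (4.9) to the real and imaginary parts of $\Lambda_\rho$. With (4.4) and (4.8), this gives
$$
A\lesssim\tau+R(\rho). \tag{4.12}
$$

Third, let $X^*(\rho)=\max_{\rho'\ge\rho}X(\rho')$. Then
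$$
R(\rho)\lesssim\gamma X^*(\rho). \tag{4.13}
$$
To see this, assign cell $j$ to the largest scale $\rho'\le\rho+s_j$, so that $1/(\rho+s_j)\lesssim g_j(\rho')$. In the interior there are $O(\log p)$ scales, and (4.13) follows. At the boundary, the cells assigned to a scale $\rho'$ with $\rho<\rho'<1$ have $\beta_j\lesssim\rho'^{-1/2}$. These bounds sum over scales to $O(\sqrt p)$. For the two extreme scales we use $\beta_j\le\sqrt p$.

We now descend through the scales. By (4.8), $X(1)\le C_*\tau^2$ for large $C_*$. Suppose that $X^*(2\rho)\le C_*\tau^2$. Since $g_j(\rho)\le2g_j(2\rho)$, we have $X^*(\rho)\le2C_*\tau^2$. Then (4.12) and (4.13) give $A\lesssim\tau(1+C_*\gamma\tau)$. As $\gamma\tau\to0$, (4.10) applies for large $n$ and gives $X(\rho)\le C\tau^2$, with $C$ independent of $C_*$. Choosing $C_*\ge C$ closes the induction. At the smallest scale we obtain
$$
\sum_j\beta_je_j/s_j\lesssim\gamma\tau^2=o(\tau). \tag{4.14}
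$$

**Step 6. The highest frequencies.** We claim that, for every fixed bounded measurable $f$ and fixed $k\ge0$,
$$
\int f\varphi_{p+k}\,vw\,dx=o_P(\tau). \tag{4.15}
$$
Let $v_1=v1\{|v|\le1\}$. By (4.8), $\int v_1^2w\,dx+\int|v-v_1|w\,dx\lesssim\tau^2$. So replacing $v$ by $v_1$ in (4.15) costs $O(\gamma\tau^2)=o(\tau)$.

On the unit circle put $\Omega(\theta)=w(\cos\theta)|\sin\theta|$ and $F=\tau^{-1}v_1(\cos\theta)\,\Omega^{1/2}$. Then $F$ is bounded in $L^2$. In $L^2(0,\pi)$ we have
$$
\varphi_{p+k}(\cos\theta)\{w_0(\cos\theta)\sin\theta\}^{1/2}=\operatorname{Re}\{c(\theta)e^{ip\theta}\}+o(1)
$$
for a fixed bounded function $c$. This is exact for Chebyshev polynomials. For Legendre polynomials it follows from Laplace's formula (Szegő (1975), Theorem 8.21.2) and bounded convergence. It therefore suffices to prove that $\int Fe^{ip\theta}\psi\,d\theta\to0$ in probability, for all $\psi$ in a set with dense span in $L^2$ of the circle.

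Since $\Omega$ is bounded and $\log\Omega$ is integrable, there is a bounded outer function $S$ with $|S|^2=\Omega$ on the circle. By Beurling's theorem, its polynomial multiples are dense in the Hardy space $H^2$ (Rudin (1987), Chapter 17). So the functions $\bar Se^{-il\theta}$, $l\ge0$, and $Se^{il\theta}$, $l\ge1$, together have dense span in $L^2$. This remains true after multiplication by $S/|S|$.

For these choices of $\psi$, the quantity $\tau\int Fe^{ip\theta}\psi\,d\theta$ equals, up to $O(\tau^2)$,
$$
\int_{-\pi}^{\pi}v(\cos\theta)e^{i(p-l)\theta}\Omega\,d\theta\qquad\text{or}\qquad\int_{-\pi}^{\pi}v(\cos\theta)e^{i(p+l)\theta}S^2\,d\theta .
$$
The second integral is zero, because its integrand has only positive frequencies. The first equals $2\int Qvw\,dx$ with $Q(\cos\theta)=\cos\{(p-l)\theta\}$. By (4.2), (4.8) and (4.9), this is $2Z(Q)+o(\tau)$. Finally, $Z(Q)=O_P(m^{-1/2}+\eta)=o_P(\tau)$. This proves (4.15).

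**Step 7. The limit law.** Fix $l\le\nu$. Differentiating the Christoffel–Darboux formula gives
$$
(z-x_*)Q_l(z)=lQ_{l-1}(z)+k_p\{\varphi_p^{(l)}(x_*)\varphi_{p+1}(z)-\varphi_{p+1}^{(l)}(x_*)\varphi_p(z)\}, \tag{4.16}
$$
where $k_p\asymp1$. Now differentiate (4.11) $l$ times at $x_*$. By (4.3), (4.9) and (4.14), the first integral becomes $Z(Q_l)+o(a_l\tau)$.

In the second integral, write $\chi(z)-\chi(x_*)=(z-x_*)\chi_1(z)$ and use (4.16). By (4.2), $\chi/P_0$ and $\chi_1/P_0$ converge uniformly to fixed bounded functions. Each term containing some $\varphi_{p+k}(z)$ has a coefficient $O(a_l)$, so it is $o_P(a_l\tau)$ by (4.8) and (4.15). For $l\ge1$, the remaining term is at most a constant times
$$
\int|Q_{l-1}v|w\,dx\lesssim\|Q_{l-1}\|_2\,\tau+\|Q_{l-1}\|_\infty\tau^2\lesssim a_{l-1}(\sqrt p\,\tau+\gamma p\tau^2)=o(a_l\tau).
$$
Hence $(\omega v)^{(l)}(x_*)=\chi(x_*)Z(Q_l)+o_P(a_l\tau)$.

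Put $S_l^2=\int Q_l^2w_0=\sum_{k\le p}\varphi_k^{(l)}(x_*)^2$. The values in the proof of Lemma A.3 give
$$
S_l^2\sim\frac{p^{2l+1}}{\pi(2l+1)}\ \text{ (interior)},\qquad S_l^2\sim\frac{p^{4l+2}}{2^{2l+1}(2l+1)(l!)^2}\ \text{ (boundary)}.
$$
Thus $S_l/\sqrt m\asymp a_l\tau$. By (4.16), $\int(z-x_*)^2Q_l^2w_0=o(S_l^2)$. The function $w^2/w_0$ is bounded and tends to 1 at $x_*$. So the martingale part of $Z(Q_l)$ has predictable variation $\{1+o(1)\}S_l^2/m$.

By (4.3), its jumps are $O(a_l\gamma\tau^2)$ and the drift is $O(a_l\eta\log p)$. Both are $o(a_l\tau)$. The martingale central limit theorem (Andersen et al. (1993), Section II.5) gives $\sqrt m\,Z(Q_l)/S_l\xrightarrow{d}\mathcal N(0,1)$.

Finally, $\chi(x_*)/\omega(x_*)\to1$ and $a_{l-1}=o(a_l)$. Leibniz's rule and (4.2) therefore yield
$$
P^{(\nu)}(x_*)-a^{(\nu)}(x_*)=Z(Q_\nu)+o_P(a_\nu\tau).
$$
In the original time scale the asymptotic variance is $S_\nu^2/(mb_*^{2\nu})\sim\sigma_n^2$. This proves Theorem 4.1(ii) and Theorem 4.2. ∎

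## 5. Conclusion and Discussion

Under C1–C5, the asymptotic normality of the MLPLE extends exactly to orders $p=o(\sqrt{nb})$. Beyond that range, a stretch of length of order $b/p^2$ at the end of the window may contain no event, and this is enough to destroy the estimator. At interior points the nonnegativity constraint removes the obstruction.

The kernel does not appear in $\sigma_n$. One can estimate $\sigma_n$ consistently in ratio by substituting the fitted intensity for $\alpha(t)$ and $Y(t)$ for $ny(t)$. The boundary variance exceeds the interior variance by the factor $\pi p^{2\nu+1}/(\nu!)^2$. So the equality of boundary and interior variance rates at a given bandwidth is a property of fixed order.

We do not know whether the factor $\log^2p$ in Theorem 4.2 is needed. We have not treated the law of the MLPLE given its existence when $p^2\asymp nb$, or kernels that vanish faster than every power at the ends of the window.

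## Appendix

The notation is that of Section 4.2. Lemma A.2 is a variant of the weighted Marcinkiewicz–Zygmund inequalities of Mastroianni and Totik (2000). We prove it with Peetre's maximal function, whose standard property is Lemma A.1.

**Lemma A.1.** *Let $f$ be a cosine polynomial of degree at most $2p$, and let $\theta_0\in[0,\pi]$. If $|f(\theta)|\le M(1+p|\theta-\theta_0|)^k$ on $[0,\pi]$, then $|f'(\theta)|\le C_kpM(1+p|\theta-\theta_0|)^k$.*

**Proof.** By evenness and periodicity the hypothesis holds on all of $\mathbb R$. Let $\phi$ be a Schwartz function whose Fourier transform is 1 on $[-2,2]$. Then $f'(\theta)=p\int f(\theta-z/p)\phi'(z)\,dz$, which gives the bound. ∎

**Lemma A.2.** *If $\max_jG_j$ is below a small constant, then for all $v\in\mathcal P_p$ and all $j$,*
$$
W_j\Psi([v]_j)\lesssim\sum_i(1+|i-j|)^{-4}\int_{I_i}\Psi(v)w\,d\mu'.
$$

**Proof.** Put $f(\theta)=v(\cos\theta)$ and $k=2\lambda+5$. Let $M$ be the maximum of $|f(\theta)|(1+p|\theta-\theta_j|)^{-k}$ over $[0,\pi]$, attained at a point $\theta'$ of cell $i$. By Lemma A.1, $[v]_j\lesssim M$, and $|f|\ge|f(\theta')|/2$ on a subinterval $J$ of cell $i$ of angular length $c/p$.

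By C3, $\int_Jw\,dx\gtrsim W_i$. Hence $\int_Jw\,d\mu'\gtrsim W_i$ when $G_i$ is small. Since $\Psi(Cz)\ge C\Psi(z)$ for $C\ge1$,
$$
\int_{I_i}\Psi(v)w\,d\mu'\gtrsim W_i(1+|i-j|)^k\Psi(M).
$$
It remains to note that $W_j\lesssim(1+|i-j|)^{2\lambda+1}W_i$. ∎

**Lemma A.3.** *For $k\le p+2q$ we have $[\varphi_k]_j\lesssim\beta_j$ and $|\varphi_k^{(l)}(x_*)|\lesssim a_l$. For $|k-p|\le2q$ we have $|\varphi_k(\xi)|\asymp|\varphi_p(\xi)|$. Moreover, (4.3) holds.*

**Proof.** The asserted cell bounds change by at most a power of $1+|i-j|$ between cells $i$ and $j$. By Lemma A.1 it is therefore enough to bound the moduli of the polynomials.

*Interior.* For $k\ge1$, $\varphi_k=(2/\pi)^{1/2}\cos k\theta$. So $\varphi_k^{(l)}(0)^2\sim(2/\pi)k^{2l}$ if $k-l$ is even, and it is zero otherwise. With $\varrho=\rho+(1+\rho^2)^{1/2}$,
$$
\varphi_k(i\rho)=(2\pi)^{-1/2}\,i^k\{\varrho^k+(-\varrho)^{-k}\}.
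$$
Its modulus is comparable with $\varrho^p$ when $|k-p|\le2q$, because $\rho\ge1/p$. On $I_j$ we have $|z-\xi|\gtrsim\rho+s_j$, so the Christoffel–Darboux formula gives the bound on $\Lambda_\rho$.

*Boundary.* Here $\varphi_k=(k+\frac12)^{1/2}\mathsf P_k$, where $\mathsf P_k$ is the Legendre polynomial, and $\mathsf P_k^{(l)}(1)=(k+l)!/\{2^ll!(k-l)!\}$. We use the identity $\mathsf P_p-\mathsf P_{p+1}=(1-x)\mathsf P_p^{(1,0)}$ and the Jacobi bound
$$
|\mathsf P_k^{(\iota,0)}(\cos\theta)|\lesssim k^{-1/2}(\theta+1/k)^{-\iota-1/2},\qquad 0\le\theta\le\pi/2,\quad \iota\in\{0,1\}
$$
(Szegő (1975), (4.5.4) and Theorem 7.32.2). With the parity of $\mathsf P_k$, they give $|\varphi_k|\lesssim\beta_j$ and $|\varphi_{p+1}-\varphi_p|\lesssim s_j\beta_j$ on $I_j$.

Laplace's integral $\mathsf P_k(\xi)=\pi^{-1}\int_0^\pi\{\xi+(\xi^2-1)^{1/2}\cos\theta\}^kd\theta$ shows that, for $k$ near $p$, the ratio $\varphi_{k+1}(\xi)/\varphi_k(\xi)$ is $1+O(\rho)$ and is bounded away from zero. In the Christoffel–Darboux formula for $\Lambda_\rho$ on $I_j$, the numerator is therefore $O\{(\rho+s_j)\beta_j\}$. The denominator is $\xi-z\gtrsim(\rho+s_j)^2$. This gives the bound on $\Lambda_\rho$.

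*The bound on $Q_l$.* If $s_j\le10/p$, we sum the $p+1$ terms of $Q_l$ directly. Otherwise we use (4.16) and induction on $l$. In the interior, $|z-x_*|\asymp s_j$ and the expression in braces is $O(a_l)$. At the boundary, $|z-x_*|\asymp s_j^2$ and that expression is $O(a_ls_j\beta_j)$, because $\varphi_{p+1}^{(l)}(1)/\varphi_p^{(l)}(1)=1+O(1/p)$. In both cases $a_{l-1}/|z-x_*|\lesssim a_l$, which completes the induction. ∎
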